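# THE WORST-CASE FIT OF CANDECOMP/PARAFAC WITH $p$ COMPONENTS TO $p\times p\times 2$ ARRAYS

Claude

*Autonomous unpublished manuscript*

A real $p\times p\times2$ array need not be a limit of arrays of rank $p$. Hence, the real Candecomp/Parafac (CP) model with $p$ components may leave a residual even when its components are allowed to diverge. We ask how large this residual can be. A simple truncation shows that the infimum of the CP objective function is at most a fraction $1/p$ of the sum of squares of the array. We prove that no nonzero array attains this bound if $p\le7$, and that it is attained for every even $p\ge8$ and every odd $p\ge49$. The odd orders from 9 to 47 remain open. For even $p\ge8$, a worst case is the direct sum of $p/2$ copies of Kruskal's $2\times2\times2$ array of rank 3. For this array we determine the infimum for every number $R$ of components with $7\le R\le p$, and we find all optimal limit points for $R=p$.

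Key words: Candecomp, Parafac, three-way arrays, worst-case approximation, singular matrix pencils.

## Introduction

The CP model of Carroll & Chang (1970) and Harshman (1970) approximates a three-way array by a sum of $R$ rank-1 arrays. We consider real $p\times p\times2$ arrays and write $\underline X=(X_1,X_2)$ for the array with slices $X_1$ and $X_2$. An array $\underline Y$ has rank at most $R$ if

$$Y_k=AC_kB^T,\qquad k=1,2,\tag{1}$$

for real $p\times R$ matrices $A,B$ and real diagonal matrices $C_1,C_2$. With $\|\cdot\|$ the Frobenius norm, the infimum of the CP objective function is

$$f_R(\underline X)=\inf\{\|\underline X-\underline Y\|^2:\operatorname{rank}(\underline Y)\le R\}.\tag{2}$$

A limit $\underline Y$ of arrays of rank at most $R$ with $\|\underline X-\underline Y\|^2=f_R(\underline X)$ will be called an *optimal limit point*.

Almost all $p\times p\times2$ arrays have rank $p$ or $p+1$, and both values occur with positive volume (Ten Berge & Kiers, 1999). Thus $f_{p+1}$ vanishes identically, while $f_p$ does not. Ten Berge, Kiers, & De Leeuw (1988) proved that $f_2=1$ for Kruskal's (1989) rank-3 array, known as the K3 array, and that this infimum is not attained. Stegeman (2006) explained degenerate solutions for general $p$ by convergence to the boundary of the set of rank-$p$ arrays. The nonexistence of best approximations was studied further by De Silva & Lim (2008), Krijnen, Dijkstra, & Stegeman (2008), and Stegeman (2013).

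This literature is mainly concerned with whether the infimum is attained. In the present paper we ask how large it can be. That is, we study

$$\rho_p=\max_{\underline X\ne0}\frac{f_p(\underline X)}{\|\underline X\|^2},\tag{3}$$

the largest fraction of the sum of squares that $p$ components may fail to explain, however degenerate they become. The maximum exists by continuity and homogeneity.

For one component, the corresponding problem is that of the best rank-1 approximation ratio (Qi, 2011). Kong & Meng (2015) solved it for $p\times p\times2$ arrays. Li, Nakatsukasa, Soma, & Uschmajew (2018) characterized the arrays attaining the trivial bound, and Eisenmann & Uschmajew (2023) solved it for data of rank 2. Computing $f_p$ for a given array amounts to finding the distance to the matrix pencils with real eigenvalues. Numerical methods exist for this (Stegeman & De Lathauwer, 2009; see also Noferini & Poloni, 2026, Section 9.3). To our knowledge, the extremal problem (3) has not been considered. We prove the following.

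**Theorem 1.**

(i) *For all $p$, we have $\rho_p\le1/p$.*

(ii) *If $p\le7$, then $\rho_p<1/p$.*

(iii) *If $p\ge8$ is even, or $p\ge49$ is odd, then $\rho_p=1/p$.*

Statement (i) follows by discarding the weakest direction of one mode. It combines a standard bound on the distance to singular pencils (Byers, He, & Mehrmann, 1998) with a result of Stegeman (2010). The new statements are (ii) and (iii): this crude procedure can be optimal in the worst case, and the first order at which it is optimal is 8.

To describe worst-case arrays, let $J_p$, for even $p$, be block diagonal with $p/2$ blocks $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and put $\underline K_p=(I_p,J_p)$. The K3 array is $\underline K_2$ up to the sign of one column, and $\underline K_p$ is a direct sum of copies of it. An array $\underline Y$ is called *singular* if every linear combination of $Y_1$ and $Y_2$ is a singular matrix, and *regular* otherwise. Throughout, $i$ is the imaginary unit and logarithms are natural.

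**Theorem 2.** *Let $\underline X=(I_p,U)$ with $U$ orthogonal. Suppose that either*

(a) *$p\ge8$ is even and $U=J_p$; or*

(b) *$i$ is an eigenvalue of $U$ of multiplicity $m\ge4$, where*

$$(m-2)\log\frac{m-2}{2}\ \ge\ p\log2+2\sqrt p+4.\tag{4}$$

*Then $f_p(\underline X)=2=\|\underline X\|^2/p$, and every optimal limit point is singular. In case (a), the optimal limit points are exactly the arrays with slices $X_k(I-vv^T)$ and those with slices $(I-vv^T)X_k$, where $v$ is a unit vector. They have rank at least $3p/2-1$.*

**Theorem 3.** *Let $p$ be even and $1\le R\le p$. Then $f_R(\underline K_p)\le2(p-R+1)$, with equality if and only if $R\ge7$.*

The main step is to show that no regular array with real eigenvalues comes within squared distance 2 of $\underline X$. For an array $\underline T$ with real eigenvalues, $|\det(T_1+iT_2)|$ bounds the determinants of both slices. If $\underline T$ is near $\underline X$, this complex determinant is very small, because $I+iU$ has a large null space. The determinants of the two slices, however, cannot both be that small.

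We first collect some facts on triangular forms and examine direct sums of at most three K3 arrays. We then prove Theorems 2 and 3, and finally Theorem 1(ii).

## Triangular Forms and Limits of Rank-$p$ Arrays

Let $\mathcal P_p$ be the closure of the set of $p\times p\times2$ arrays of rank at most $p$. It is invariant under nonsingular transformations of each mode and under transposition of the slices. The next lemma is due to Stegeman & De Lathauwer (2009) and Stegeman (2010). We include a short proof.

**Lemma 1.**

(i) *$\underline Y\in\mathcal P_p$ if and only if there are orthogonal $Q$ and $Z$ such that $Q^TY_1Z$ and $Q^TY_2Z$ are upper triangular.*

(ii) *If $Y_1$ and $Y_2$ have a common nonzero right or left null vector, then $\underline Y\in\mathcal P_p$.*

*Proof.* For an array (1) with $R=p$, a QR decomposition of $A$ and a QL decomposition of $B$ give a triangular form. This property passes to limits, since the orthogonal group is compact. Conversely, an arbitrarily small change of the diagonals of a triangular pair makes $Y_1$ nonsingular and the eigenvalues of $Y_2Y_1^{-1}$ real and distinct. Diagonalizing this matrix gives (1) with $R=p$.

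For (ii), let $Y_1v=Y_2v=0$ and $p\ge2$. Choose a unit vector $q$ with $Y_1^Tq=0$. Since $Y_2^Tq\perp v$, there is a unit vector $z\perp v$ of which $Y_2^Tq$ is a multiple. Take $q$ and $z$ as the last columns of $Q$ and $Z$. The last rows of the transformed slices then vanish off the diagonal, and their leading blocks of order $p-1$ have a common null vector. Induction completes the proof. □

By Lemma 1(i),

$$f_p(\underline X)=\min\sum_{l>j}\big[(q_l^TX_1z_j)^2+(q_l^TX_2z_j)^2\big],\tag{5}$$

where the minimum is over orthonormal bases $q_1,\dots,q_p$ and $z_1,\dots,z_p$.

By Lemma 1(ii), the array with slices $X_k(I-vv^T)$ lies in $\mathcal P_p$ for each unit vector $v$. Hence, $f_p(\underline X)$ is at most the smallest eigenvalue of $X_1^TX_1+X_2^TX_2$. This matrix has trace $\|\underline X\|^2$, which proves Theorem 1(i). The same bound holds with $X_1X_1^T+X_2X_2^T$.

Let $(c_j,d_j)$, $j=1,\dots,p$, be the pairs of diagonal entries in a triangular form of $\underline Y\in\mathcal P_p$. The array is regular if and only if no pair is $(0,0)$. In that case, $\Delta=|\det(Y_1+iY_2)|^2=\prod_j(c_j^2+d_j^2)$ satisfies

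$$\Delta>0,\qquad \Delta\ge2^p|\det Y_1\det Y_2|,\qquad \Delta\ge\max_k(\det Y_k)^2.\tag{6}$$

## Direct Sums of One, Two, and Three K3 Arrays

Identify $\mathbb R^{2n}$ with $\mathbb C^n$, so that $J_{2n}$ is multiplication by $i$. For $\underline K_{2n}$, a term of (5) equals $|\langle z_j,q_l\rangle|^2$, where $\langle z,q\rangle=q^*z$. Let $z(t)\in\mathbb C^n$ have entries $n^{-1/2}e^{-i\omega_rt}$, with $\omega_r=(2r-1)\pi/(2n)$ for $r=1,\dots,n$. Then

$$\langle z(t),z(t+x)\rangle=\frac1n\sum_{r=1}^ne^{i\omega_rx}=e^{i\pi x/2}\frac{\sin(\pi x/2)}{n\sin(\pi x/(2n))}.$$

The real part vanishes for integers $x$ with $0<|x|<2n$. Hence, for any real $s$,

$$z_j=z(j),\qquad q_l=z(l+s),\qquad j,l=1,\dots,2n,\tag{7}$$

are two orthonormal bases of $\mathbb R^{2n}$. For these bases, the sum in (5) equals $\sum_{r,t=1}^ng_{r-t}$, where

$$g_h=\frac1{n^2}\sum_{d=1}^{2n-1}(2n-d)e^{ih\pi(d+s)/n}.$$

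If $w^{2n}=1$ and $w\ne1$, then $\sum_{d=1}^{2n-1}(2n-d)w^d=2nw/(1-w)$. With $\vartheta=(s+\frac12)\pi/n$, this gives

$$g_0=\frac{2n-1}{n},\qquad g_h=\frac{i\,e^{ih\vartheta}}{n\sin(h\pi/(2n))}\quad(0<|h|<2n).\tag{8}$$

Table 1 lists the resulting upper bounds. All three are below 2, although the margin for $n=3$ is less than 0.01.

TABLE 1.
Upper bounds $\ell_n$ on $f_{2n}(\underline K_{2n})$ obtained from the bases (7).

| $n$ | Sum in (5) | $\vartheta$ | $\ell_n$ |
|---|---|---|---|
| 1 | $1$ | any | $1$ |
| 2 | $3-\sqrt2\sin\vartheta$ | $90^\circ$ | $3-\sqrt2$ |
| 3 | $5-\frac83\sin\vartheta-\frac4{3\sqrt3}\sin2\vartheta$ | $66^\circ$ | $1.9918\ldots$ |

## Worst-Case Arrays of Order 8 or Higher

We call a pair $(T_1,T_2)$ of $p\times R$ matrices *normalized* if $T_1^TT_1+T_2^TT_2=I_R$. Suppose $Y_k=T_kW$ for a normalized pair and an $R\times p$ matrix $W$, and let $\underline X=(I_p,U)$ with $U$ orthogonal. Minimizing over $W$ is a regression on orthonormal columns, and gives

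$$\|\underline X-\underline Y\|^2\ \ge\ 2p-\|T_1^T+T_2^TU\|^2=2p-R-2\operatorname{tr}(T_2^TUT_1).\tag{9}$$

Theorem 2 rests on the following bound, which is proved in the last part of this section.

**Lemma 2.** *Let $U$ satisfy (a) or (b) of Theorem 2. If $\underline T\in\mathcal P_p$ is regular and normalized, then $2\operatorname{tr}(T_2^TUT_1)<p-2$.*

*Proof of Theorem 2.* By Theorem 1(i), $f_p(\underline X)\le2$. Let $\underline Y\in\mathcal P_p$. If $\underline Y$ is regular, then $W=(Y_1^TY_1+Y_2^TY_2)^{1/2}$ is nonsingular, and Lemma 2 applies to $T_k=Y_kW^{-1}$. By (9), $\|\underline X-\underline Y\|^2>2$.

If $\underline Y$ is singular, its triangular form has a zero diagonal pair, say in position $j$. Then both slices map a subspace $\mathcal V$ of dimension $j$ into a subspace $\mathcal W$ of dimension $j-1$. With $P_{\mathcal V}$ and $P_{\mathcal W}$ the orthogonal projections,

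$$\|\underline X-\underline Y\|^2\ge\sum_k\|(I-P_{\mathcal W})X_kP_{\mathcal V}\|^2=2j-\sum_k\|P_{\mathcal W}X_kP_{\mathcal V}\|^2\ge2j-2(j-1)=2.$$

Hence, $f_p(\underline X)=2$ and all optimal limit points are singular.

Equality above requires $X_k^T\mathcal W\subset\mathcal V$ and $X_k-Y_k=X_kP_{\mathcal V}-P_{\mathcal W}X_k$. In case (a), the first condition reads $\mathcal W+J_p\mathcal W\subset\mathcal V$. Thus $P_{\mathcal V}-P_{\mathcal W}=vv^T$ for a unit vector $v$. The $J_p$-invariant subspace $\mathcal W+J_p\mathcal W$ equals $\mathcal W$ or $\mathcal V$, so one of the two projections commutes with both slices. Accordingly, $X_k-Y_k$ equals $X_kvv^T$ or $vv^TX_k$. Conversely, these arrays $\underline Y$ lie in $\mathcal P_p$ by Lemma 1(ii), and their squared distance to $\underline X$ is 2.

Finally, let $Y_k=X_k(I-vv^T)$ have a decomposition (1) with $R$ nonzero components. Then $A$ has rank $p$, $B$ has rank at least $p-1$, and $C_1+iC_2$ is nonsingular. Since $Y_1+iY_2$ has rank at most $p/2$, Sylvester's rank inequality gives $p/2\ge2p-1-R$. The other family is treated by transposition. □

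*Proof of Theorem 1(iii).* For even $p$, use case (a). For $p=2m+1$, take $U=J_{2m}\oplus1$. At $m=24$, the left side of (4) exceeds 52.7 and the right side is below 52. Each further increase of $m$ by 1 adds more than $\log11>2$ to the left side and less than $2\log2+2/7<2$ to the right side. Hence, case (b) applies to all odd $p\ge49$. □

### *A Lower Bound for Determinants*

We use two results of Weyl (1949); see also Horn & Johnson (1991, Section 3.3). First, if a matrix has eigenvalues $|\mu_1|\ge|\mu_2|\ge\cdots$ and singular values $s_1\ge s_2\ge\cdots$, then $|\mu_1\cdots\mu_j|\le s_1\cdots s_j$ for all $j$. Second, if $x$ and $w$ are nonincreasing nonnegative vectors with $x_1\cdots x_j\le w_1\cdots w_j$ for all $j$, then $\sum x_j^r\le\sum w_j^r$ for all $r>0$. If also $w_1<1$, the power series of $\log(1-x)$ turns the latter into

$$\prod_j(1-x_j)\ge\prod_j(1-w_j).\tag{10}$$

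**Lemma 3.** *Let $E$ be a real $p\times p$ matrix with singular values $s_1\ge\dots\ge s_p$, and suppose $\sigma=\sqrt{s_1s_2}<1$.*

(i) *Counting multiplicities, at most one eigenvalue of $E$ has modulus larger than $\sigma$. Such an eigenvalue is real.*

(ii) *If there is no such eigenvalue, then $|\det(I+E)\det(I-E)|\ge(1-\sigma^2)^2\prod_{j\ge3}(1-s_j^2)$.*

(iii) *In all cases, $\max_\pm|\det(I\pm E)|\ge(1-\sigma^2)\prod_{j\ge3}(1-s_j)$.*

*Proof.* Statement (i) follows from $|\mu_1\mu_2|\le\sigma^2$, since nonreal eigenvalues come in conjugate pairs. For (ii), use $|1-\mu_j^2|\ge1-|\mu_j|^2$ and apply (10) to $x_j=|\mu_j|^2$ and $w=(\sigma^2,\sigma^2,s_3^2,\dots,s_p^2)$.

If $|\mu_1|\le\sigma$, then (iii) follows from (ii). Otherwise, $\mu_1$ is real. Apply (10) to $x=(|\mu_2|,\dots,|\mu_p|)$ and $w=(\sigma^2/|\mu_1|,s_3,\dots,s_p)$, noting that $s_2\le\sigma^2/|\mu_1|\le\sigma$. For one of the two signs we obtain

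$$|\det(I\pm E)|\ge(1+|\mu_1|)\prod_{j\ge2}(1-|\mu_j|)\ge(1+\sigma)(1-\sigma)\prod_{j\ge3}(1-s_j).\qquad\square$$

### *Proof of Lemma 2*

In both cases, $i$ is an eigenvalue of $U$ of multiplicity $m\ge4$. Define real matrices $G$ and $H$ by

$$\sqrt2\,T_1=G+H,\qquad\sqrt2\,T_2=U(G-H).\tag{11}$$

Then $G^TG+H^TH=I$ and $2\|H\|^2=p-2\operatorname{tr}(T_2^TUT_1)$. Let $a_1\ge\dots\ge a_p$ be the squared singular values of $H$, and put $b=a_3+\dots+a_p$. Assume the lemma is false, that is,

$$a_1+a_2+b\le1.\tag{12}$$

We first bound $\Delta=|\det M|^2$ from above, where $M=T_1+iT_2$. We have $M^*M=I+i(T_1^TT_2-T_2^TT_1)$, and the matrix in parentheses is real and skew-symmetric. Hence, the eigenvalues $y_1\le\dots\le y_p$ of $M^*M$ satisfy $y_j+y_{p+1-j}=2$. They are positive by (6). Since $y(2-y)\le1$,

$$\Delta=\prod_{j\le p/2}y_j(2-y_j)<\prod_{j=1}^r2y_j\qquad(1\le r\le p/2).\tag{13}$$

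Now $\sqrt2\,M=(I+iU)G+(I-iU)H$, and the first term has rank at most $p-m$. Also, $\|(I-iU)F\|^2=2\|F\|^2$ for real $F$. Replacing $H$ by its best approximation of rank at most $r$ therefore gives a matrix of rank at most $p-m+r$ at squared distance $\sum_{j>r}a_j$ from $M$. For $r=1,2$, the Eckart–Young theorem yields

$$y_1+\dots+y_{m-1}\le a_2+b,\qquad y_1+\dots+y_{m-2}\le b.\tag{14}$$

In particular, $b>0$ and $a_1+a_2<1$.

It follows that $G$ is nonsingular, with $(\det G)^2=\prod_j(1-a_j)$. The matrix $E=HG^{-1}$ satisfies $E^TE=(GG^T)^{-1}-I$, so its singular values are $s_j=\sqrt{a_j/(1-a_j)}$. Since $a_1+a_2<1$, we have $\sigma^2=s_1s_2<1$. By the Cauchy–Schwarz inequality and (12),

$$\sqrt{(1-a_1)(1-a_2)}\,(1-\sigma^2)=\frac{1-a_1-a_2}{\sqrt{(1-a_1)(1-a_2)}+\sqrt{a_1a_2}}\ge b.\tag{15}$$

Finally, by (11), the two numbers $2^{p/2}|\det T_k|$ are

$$|\det G|\,|\det(I\pm E)|.\tag{16}$$

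We now derive a contradiction in each case.

### *Suppose Condition (a) Holds*

Put $L_\theta=\cos\theta\,I+\sin\theta\,J_p$, and consider the array with slices

$$L_{-\theta}(\cos\theta\,T_1+\sin\theta\,T_2),\qquad L_{-\theta}(-\sin\theta\,T_1+\cos\theta\,T_2).$$

It is again a regular normalized member of $\mathcal P_p$. It has the form (11) with the same $G$ and with $L_{-2\theta}H$ in place of $H$. Thus the $a_j$ are unchanged, and $E$ becomes $E_\theta=L_{-2\theta}E$.

The triangular form shows that the first slice is singular for some $\theta$. Then $E_\theta$ has the eigenvalue $-1$, so $s_1\ge1$ and $a_1\ge\frac12$. With $u=2a_2$, it follows from (12) that

$$0<2b\le1-u.\tag{17}$$

Next, consider the set of $\theta$ for which $E_\theta$ has a real eigenvalue above $\sigma$, and the set for which it has a real eigenvalue below $-\sigma$. By Lemma 3(i) and continuity of eigenvalues, these sets are open and disjoint. A shift by $\pi/2$ interchanges them, because $E_{\theta+\pi/2}=-E_\theta$. As the real line is connected, some $\theta$ lies in neither set. We replace $\underline T$ by the corresponding array, so that Lemma 3(ii) applies. Together with (6), (15), and (16), it gives

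$$\Delta\ge b^2\,\Pi,\qquad\text{where }\Pi=\prod_{j\ge3}(1-2a_j).$$

By (17), $\Pi\ge1-2b\ge u$. Since $2a_j\le u$ for $j\ge3$, we also have

$$\log\Pi\ge-\sum_{j\ge3}\frac{2a_j}{1-2a_j}\ge-\frac{2b}{1-u}\ge-1.$$

As $e^{-1}>\frac13$, we conclude that

$$\Delta\ge b^2\max(u,\tfrac13).\tag{18}$$

On the other hand, $m\ge4$ and (14) allow us to write $y_1+y_2=tb$ with $0<t\le1$, and give $y_3\le a_2+(1-t)b$. By (13) and (17),

$$\Delta<8y_1y_2y_3\le2t^2b^2y_3\le b^2\,t^2(1-t+tu).$$

The function $t^2(1-t+tu)$ increases with $u$. For $u\ge\frac13$, it also increases with $t$ on $[0,1]$, up to the value $u$. Hence, $\Delta<b^2\max(u,\frac13)$, which contradicts (18).

### *Suppose Condition (b) Holds*

Lemma 3(iii), with (6), (15), and (16), gives

$$\sqrt\Delta\ge2^{-p/2}\,b\prod_{j\ge3}\big(\sqrt{1-a_j}-\sqrt{a_j}\big)=2^{-p/2}\,b\prod_{j\ge3}\frac{1-2a_j}{\sqrt{1-a_j}+\sqrt{a_j}}.$$

For $j\ge3$, we have $1-2a_j\ge1-a_1-a_2\ge b$, and hence $\log(1-2a_j)\ge-2a_j/b$. The product of the numerators is therefore at least $e^{-2}$. The product of the denominators is at most $\exp(\sum_j\sqrt{a_j})\le e^{\sqrt p}$. Combining this with (13), (14), the arithmetic–geometric mean inequality, and $b\le1$, we obtain

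$$b^2\,2^{-p}e^{-4-2\sqrt p}\le\Delta<\Big(\frac{2b}{m-2}\Big)^{m-2}\le b^2\Big(\frac2{m-2}\Big)^{m-2}.$$

This contradicts (4) and completes the proof of Lemma 2. □

## Fitting Fewer than $p$ Components

To prove Theorem 3, we extend Lemma 2 to compressions of $J_p$.

**Lemma 4.** *Let $R\ge7$, let $\underline T\in\mathcal P_R$ be normalized, and let $N$ be a real skew-symmetric $R\times R$ matrix with singular values at most 1. Then $2\operatorname{tr}(T_2^TNT_1)\le R-2$.*

*Proof.* The left side equals $\operatorname{tr}(N\Omega)$, where $\Omega=T_1T_2^T-T_2T_1^T$. It is at most the sum of the singular values of $\Omega$. By the real canonical form of the skew-symmetric matrix $\Omega$, this sum is attained, in a suitable orthonormal basis, by $N=J_R$ if $R$ is even and by $N=J_{R-1}\oplus0$ if $R$ is odd. It suffices to consider these $N$.

For even $R$ and regular $\underline T$, use Lemma 2. A singular $\underline T$ can be made regular by an arbitrarily small change of the diagonal of its triangular form, and then normalized again. Hence, the bound holds by continuity.

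For odd $R$, append a zero row to $T_1$ and $T_2$. Choose $w\in\mathbb R^{R+1}$ with $\|w\|^2=\frac12$ that solves the $R$ equations $T_1^Tw+T_2^TJ_{R+1}w=0$. Append the column $w$ to $T_1$ and the column $J_{R+1}w$ to $T_2$. The resulting array $\underline T'$ is normalized. It is block upper triangular with diagonal blocks $\underline T$ and one of order 1, so it lies in $\mathcal P_{R+1}$. The even case gives

$$2\operatorname{tr}(T_2^TNT_1)+1=2\operatorname{tr}\big((T_2')^TJ_{R+1}T_1'\big)\le R-1.\qquad\square$$

*Proof of Theorem 3.* Retain the first $R-1$ columns of both slices of $\underline K_p$ and set the others to zero. The nonzero entries lie in the leading $R\times R$ blocks, whose last columns vanish. By Lemma 1(ii), $f_R(\underline K_p)\le2(p-R+1)$.

Let $R\le6$ and $n=\lceil R/2\rceil$. Express the direct summand $\underline K_{2n}$ in the bases (7), and retain only the upper triangular part of its first $R$ columns. This part lies in $\mathcal P_R$ and has sum of squares $2R-\ell_n$. Hence, $f_R(\underline K_p)\le2(p-R)+\ell_n<2(p-R+1)$.

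Let $R\ge7$ and let $\underline Y$ be as in (1). By continuity, we may assume that $A$ has rank $R$ and $C_1$ is nonsingular. Write $A=QA'$, where $Q$ has $R$ orthonormal columns. Normalizing the pair $(A'C_1,A'C_2)$ gives $Y_k=QT_kW$, with $\underline T\in\mathcal P_R$ normalized. Now apply (9) to $(QT_1,QT_2)$ and Lemma 4 to $N=Q^TJ_pQ$. This yields $\|\underline K_p-\underline Y\|^2\ge2p-R-(R-2)=2(p-R+1)$. □

## Arrays of Order 7 or Lower

It remains to prove Theorem 1(ii). Suppose that $p\le7$, $\|\underline X\|^2=2p$, and $f_p(\underline X)=2$. The proof of Theorem 1(i) shows that

$$X_1^TX_1+X_2^TX_2=X_1X_1^T+X_2X_2^T=2I.$$

After multiplying both slices by an orthogonal matrix, we may take $X_1$ symmetric positive semidefinite. Then $X_2$ is normal and $X_1=(2I-X_2^TX_2)^{1/2}$. In a suitable orthonormal basis, $\underline X$ is therefore a direct sum of blocks of order 1 and $n\le3$ blocks of order 2. The blocks of order 1 are fitted exactly and can be left aside.

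In a block of order 2, the slices act on $\mathbb R^2=\mathbb C$ as multiplication by numbers $\xi_1,\xi_2$ with $|\xi_1|^2+|\xi_2|^2=2$. For $q,z\in\mathbb C$, this gives

$$q^TX_1z+i\,q^TX_2z=\alpha z\bar q+\beta\bar zq,\qquad\alpha=\frac{\xi_1+i\xi_2}2,\quad\beta=\frac{\bar\xi_1+i\bar\xi_2}2,\tag{19}$$

with $|\alpha|^2+|\beta|^2=1$. Conjugating $q$ and $z$ interchanges $\alpha$ and $\beta$, and rotating $z$ changes the phase of $\alpha$. Thus we may assume that block $r$ has $\alpha_r=\cos\gamma_r$ and $|\beta_r|=\sin\gamma_r$, with $0\le\gamma_r\le\pi/4$.

Over unit $q$ and $z$, the smallest squared modulus of (19) is $1-\sin2\gamma_r$. Fitting the blocks separately in (5), we find

$$2=f_p(\underline X)\le n-\sum_r\sin2\gamma_r.$$

Hence, $n\ge2$. If $n=2$, then $\gamma_1=\gamma_2=0$, the two blocks are orthogonally equivalent to $\underline K_4$, and $f_p(\underline X)\le\ell_2<2$. So $n=3$ and $\sum_r\sin2\gamma_r\le1$. Since $\sin2\gamma\ge4\gamma/\pi$ on $[0,\pi/4]$,

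$$\gamma_1+\gamma_2+\gamma_3\le\pi/4.\tag{20}$$

We will show that the bases (7) fit such an array at least as well as they fit $\underline K_6$.

Let $D_{rt}$ be the distance between $(\alpha_r,\beta_r)$ and $(\alpha_t,\beta_t)$ in $\mathbb C^2$. Number the blocks so that $D=D_{13}$ is the largest of the three distances. Comparison with the point $(1,0)$ gives $D_{rt}\le\gamma_r+\gamma_t$. By (20), $D_{12}+D_{23}+D_{13}\le\pi/2$.

Use the bases (7) with $n=3$ and $\vartheta=66^\circ$, and multiply every $z_j$ by $e^{i\chi}$. By (19), the sum in (5) becomes $\Phi+2\operatorname{Re}(e^{2i\chi}\Psi)$, where

$$\Phi=\sum_{r,t}\big(g_{r-t}\alpha_r\alpha_t+g_{t-r}\beta_r\bar\beta_t\big),\qquad\Psi=\sum_{r,t}g_{r+t-1}\alpha_r\bar\beta_t.$$

A suitable $\chi$ makes this equal to $\Phi-2|\Psi|$. Let $\Phi'$ and $\Psi'$ be the corresponding values when blocks 1 and 3 are interchanged. Averaging the two bounds gives

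$$f_p(\underline X)\le\tfrac12(\Phi+\Phi')-|\Psi-\Psi'|.\tag{21}$$

By (8), $\operatorname{Re}g_1=-0.6090\ldots$ and $\operatorname{Re}g_2=-0.2860\ldots$. Therefore,

$$\tfrac12(\Phi+\Phi')=\sum_{r,t}\operatorname{Re}(g_{r-t})\big(1-\tfrac12D_{rt}^2\big)\le\ell_3+0.61\sum_{r<t}D_{rt}^2\le\ell_3+0.96\,D.\tag{22}$$

In $\Psi$, the interchange replaces $g_h$ by $g_{6-h}$, and

$$g_h-g_{6-h}=-2e^{3i\vartheta}\,\frac{\sin((h-3)\vartheta)}{3\sin(h\pi/6)}.$$

Put $\lambda=\frac13\sin2\vartheta=0.2477\ldots$ and $\nu=\frac2{3\sqrt3}\sin\vartheta=0.3516\ldots$. Collecting terms, we obtain

$$|\Psi-\Psi'|=2\,\big|\tilde\alpha(\beta_3-\beta_1)+\tilde\beta(\alpha_3-\alpha_1)\big|,$$

where $\tilde\alpha=\lambda(\alpha_1+\alpha_3)+\nu\alpha_2$ and $\tilde\beta=\lambda(\beta_1+\beta_3)+\nu\beta_2$. From (20), $\cos\gamma\ge1-\gamma^2/2$, and $\sin\gamma\le\gamma$, it follows that

$$\tilde\alpha\ge2\lambda+\nu-\tfrac12\nu(\pi/4)^2>0.73,\qquad|\tilde\beta|\le\nu\pi/4<0.28.$$

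Moreover,

$$|\alpha_3-\alpha_1|=\tan\Big(\frac{\gamma_1+\gamma_3}2\Big)\,|\sin\gamma_3-\sin\gamma_1|\le\tan(\pi/8)\,|\beta_3-\beta_1|,$$

so that $|\alpha_3-\alpha_1|\le0.39\,D$ and $|\beta_3-\beta_1|\ge0.92\,D$. Hence,

$$|\Psi-\Psi'|\ge2(0.73\cdot0.92-0.28\cdot0.39)\,D\ge1.12\,D.$$

With (21) and (22), this gives $f_p(\underline X)\le\ell_3<2$. This contradiction completes the proof of Theorem 1. □

## Discussion

For even $p$, we have shown that the worst-case relative loss of the real $p$-component CP model equals $1/p$ if and only if $p\ge8$. We close with three consequences and the cases left open.

- **The optimal limit points can all be singular.** Stegeman (2006) works with arrays whose first slice is invertible, and takes a nearest such array with real eigenvalues as the limit of the CP sequence (his problem (24)). For $\underline K_p$ with $p\ge8$, Theorem 2 shows that this problem has no solution, and mixing the slices does not help. His conclusion that no best rank-$p$ approximation exists does hold for $\underline K_p$, since the optimal limit points have rank at least $3p/2-1>p$.

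- **The loss is far from additive.** One K3 array has infimum 1, while a direct sum of four or more copies has infimum exactly 2, regardless of the number of copies. Fitting the copies separately would give $p/2$.

- **Few nonreal eigenvalues suffice.** For large $p$, condition (4) holds with $m=\lceil p/\log p\rceil$. Then $(I_p,\,J_{2m}\oplus I_{p-2m})$ is a worst-case array, although the fraction of its eigenvalues that are nonreal tends to zero.

We have not determined $\rho_p$ for $2\le p\le7$, nor whether $\rho_p=1/p$ for odd $p$ from 9 to 47. The argument for even $p$ uses that every rotation of the slices of $\underline K_p$ gives orthogonal matrices. No array of odd order has this property, because some real combination of its slices is singular.

For the open odd orders, we do have $1/(2p)\le\rho_p\le1/p$. Indeed, let $e$ be the last unit vector and $U=(J_{p-1}\oplus0)+ee^T$. For normalized $\underline T$, we have $2\operatorname{tr}(T_2^Tee^TT_1)\le\frac12\|T_1^Te+T_2^Te\|^2\le1$. Lemma 4 and (9) then give $f_p(I_p,U)\ge1$. We conjecture that this array has infimum 2 for every odd $p\ge9$.
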